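# A Conditional √k Lower Bound for Clustering with Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hopcroft, Kannan and Mitra cluster mixtures of $k$ distributions with dependent coordinates. They assume variance at most $\sigma^2$ and concentration only along *balanced* directions, and they need a separation polynomial in $k$. For distributions that are subgaussian in *every* direction, separation of order $\sigma k^{\epsilon}$ is now known to suffice for approximate clustering in polynomial time.

We show, under a hardness assumption, that this improvement does not extend to their model. The assumption is that, for some $\vartheta>2/3$ and every $\delta>0$, binary linear codes of length $L$ and distance $L/4$ cannot be decoded from $\delta L$ errors in time $2^{O(L^\vartheta)}$. It follows from the corresponding hardness of learning parity with noise. Under it, for every fixed power of two $k$, no polynomial-time algorithm beats random guessing by a constant at separation $\sigma\sqrt k/3$. This holds with any polynomial number of samples, and for components with subgaussian tails in all balanced directions. The bound matches known algorithms up to a constant factor, whereas separation $O(\sigma\sqrt{\log k})$ suffices with unbounded computation.

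## 1 Introduction

A corpus of documents is often modelled as a set of independent samples from a mixture of $k$ topics. The words within a document are not independent, so one wants clustering algorithms that tolerate dependence among coordinates. Dasgupta, Hopcroft, Kannan and Mitra [7] proposed a model for this purpose. Sparse 0/1 vectors are poorly concentrated along a single coordinate, so their model asks for concentration only along directions that are spread over many coordinates. It thereby covers both Gaussian mixtures and directed planted partitions. With equal weights, their algorithm needs the centers to be $\sigma k^{3/2}$ apart, up to logarithmic factors.

The dependence on $k$ has since been improved in two ways. Bounded variance alone allows approximate clustering at separation $O(\sigma\sqrt k)$ [9, 10]. Subgaussian tails in every direction allow it at separation $O_\epsilon(\sigma k^\epsilon)$ for any $\epsilon>0$ [8, 14, 18]. The model of [7] lies between these two, which raises the following question.

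*Can an efficient algorithm use concentration in balanced directions to go below $\sigma\sqrt k$?*

With unbounded computation the answer is yes, since $O(\sigma\sqrt{\log k})$ is enough. We show that for efficient algorithms the answer is no, for each fixed power of two $k$, unless linear codes can be decoded far faster than is known.

Our hard samples are documents with $k-1$ words. Within a topic, the words look independent to every test that is a product of functions of single words. This gives the subgaussian tails.

The difficulty is that the reduction must produce such documents without knowing the topics. We take the words to be low-rank matrices over a finite field, each carrying a sign. Our main technical result, Theorem 8, splits any low-rank matrix, up to a noisy linear constraint, into three shares that look independent to product tests. A recursion then extends this from three shares to $k-1$ words while keeping the number of topics equal to $k$.

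## 2 Model and Result

We are given $m\ge n$ independent samples from the uniform mixture of distributions $P_1,\dots,P_k$ on $\mathbb R^n$, with centers $\mu_r$. The *balance* of a vector is $\eta(v)=\|v\|_2/\|v\|_\infty$. We call $v$ *balanced* if $\eta(v)\ge\eta^*$.

**Mixture Model.** For each $r$ and $X\sim P_r$:

1. $\mathbf{Var}(v\cdot X)\le\sigma^2$ for every unit vector $v$.
2. $\Pr(|v\cdot(X-\mu_r)|\ge t\sigma)\le3e^{-t^2/2}$ for every balanced unit vector $v$ and every $t\ge0$.

**Separation Condition.** For $r\ne r'$, we have $\|\mu_r-\mu_{r'}\|_2\ge\Delta$ and $\eta(\mu_r-\mu_{r'})\ge2\eta^*$.

In [7], concentration is required only at $t=\sqrt{\log m}$, with failure probability $1/poly(n,m)$. Our hard instances meet that requirement with failure probability zero once $\log m>4k$.

An algorithm knows $k$, $\sigma$ and $\eta^*$, and may choose $m$. Its *accuracy* is the fraction of samples it labels correctly, under the best permutation of the labels.

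**Hardness Assumption.** An instance of $\mathrm{Decode}(\delta)$ consists of a parity-check matrix $H$ and a word $w\in\mathbb F_2^L$. It is promised that the code $\ker H$ has distance at least $L/4$, and that some codeword $u$ is within distance $\delta L$ of $w$. The task is to find $u$.

*Hypothesis $D(\vartheta)$. For every $\delta>0$, no randomized algorithm solves $\mathrm{Decode}(\delta)$ in worst-case time $2^{O(L^\vartheta)}$.*

**Remark 1.** Learning parity with noise, with $N$ unknowns, $10N$ samples and noise rate $\delta/2$, gives an instance of $\mathrm{Decode}(\delta)$ with high probability, by the Gilbert–Varshamov bound. So $D(\vartheta)$ holds unless that problem has a $2^{O(N^\vartheta)}$ algorithm at some constant noise rate. The best running time we know of, even with unlimited samples, is $2^{O(N/\log N)}$ [4]. Decoding within any constant fraction of the distance is also NP-hard under randomized reductions [19], although this does not imply $D(\vartheta)$.

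### 2.1 Result

**Theorem 1.** *Fix a power of two $k\ge2$ and $\gamma\in(0,1)$. There is $\delta>0$ such that every instance of $\mathrm{Decode}(\delta)$ of large enough length $L$ determines a mixture on $\{0,1\}^n$, with $n=2^{\Theta(L^{2/3}\log L)}$, that has the following properties.*

*(a) It satisfies the conditions above with $\eta^*=\sqrt n/4$ and $\Delta=\sigma\sqrt k/3$. Its components have disjoint supports. For balanced unit vectors $v$, we always have $|v\cdot(X-\mu_r)|\le2\sigma\sqrt k$.*

*(b) The coordinates form $k-1$ blocks, and a sample has exactly one 1 in each block. Under each component, the positions $W_i$ of these 1s satisfy*
$$\Big|\mathbf E\prod_i g_i(W_i)-\prod_i\mathbf E\,g_i(W_i)\Big|\le\gamma\quad\text{whenever all }|g_i|\le1 .$$

*(c) A sample can be drawn in expected time $poly(n)$ from $H$ and $w$ alone. If an algorithm running in time $T(n)$ has accuracy at least $1/k+\gamma$ with probability at least $\gamma$, then $u$ can be found with probability $2/3$ in time $poly(n)\,T(n)$.*

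**Corollary 2.** *Assume $D(\vartheta)$ for some $\vartheta>2/3$. Fix a power of two $k\ge 2$, $\gamma>0$ and $a<3\vartheta/2$. No algorithm running in time $\exp(O(\log^a n))$ has accuracy $1/k+\gamma$ with probability $\gamma$ on all mixtures with $\eta^*=\sqrt n/4$ and $\Delta=\sigma\sqrt k/3$. In particular, no polynomial-time algorithm does. The same holds with $\eta^*=n^c$, for any fixed $c\in(0,1/2)$.*

For large $k$, the obstacle is purely computational.

**Proposition 3.** *There is an absolute constant $C$ such that, if $\Delta\ge C\sigma\sqrt{\log k}$, an algorithm with unbounded running time achieves accuracy $0.99$ with high probability from $poly(n,k)$ samples.*

The proof is in the appendix. In polynomial time, accuracy $0.95$ is achievable under the variance condition alone when $\Delta\ge C\sigma\sqrt k$ [10, Theorem 1.1]. Under our hypothesis, the polynomial-time threshold for approximate clustering in this model is therefore $\Theta(\sigma\sqrt k)$.

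Our lower bound treats $k$ as fixed while $n$ grows. It says nothing about the logarithmic factors that [7] uses to classify *every* sample. In particular, it does not exclude an algorithm at separation $\sigma k^\epsilon\,\mathrm{polylog}(m)$.

**Relation to previous work.** Diakonikolas, Hopkins, Pensia and Tiegel [8] proved that subgaussian distributions have sum-of-squares certificates for their moments. This yields separation $k^\epsilon$ when $\eta^*=1$. Storozhenko [21] gave certificates for log-concave distributions. Under our hypothesis, the clustering guarantee fails once $\eta^*$ is a small power of $n$.

The statistical query bound of [11] for Gaussian mixtures is $n^{\Omega(1/\epsilon)}$ at separation $k^\epsilon$, so it is overcome by polynomially many samples. Hopkins and Li [15] showed that certifying finitely many moments is hard under the small-set expansion hypothesis. They also showed that robust mean estimation under resilience is hard under a nonstandard "unique" variant of it. Neither result gives subgaussian tails at all scales.

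Mixtures like ours could also be built from sparse random planted instances of the Hadamard predicate, if one assumed those instances to be hard (see [12]). Theorem 1 instead derives the hardness from a worst-case problem that has no sparsity or independence built in.

Several ingredients come from elsewhere.

- The Hadamard pattern of hidden signs is from the PCPs of [6, 20].
- Property (b) resembles Khot's quasi-randomness [17]. That property holds for unsatisfiable instances, while we need it in the presence of a hidden solution.
- Low-rank matrices serve as vertices in Golowich's expanders [13].
- Our constraints adapt the inner-product protocol of [1], and our shares use the interpolation trick of [2].
- Lemma 10 follows the self-correction method of [3, 16].

**Example.** A simple unconditional bound holds for algorithms that ignore the coordinate system. Let $k\ge64$ be a power of two, and let $n\ge64k$ be a multiple of $k$. Let $e_1,\dots,e_k$ be coordinate vectors. On the other coordinates, let $u_1,\dots,u_k$ be orthonormal vectors obtained by repeating the rows of a Hadamard matrix.

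Take $X=\sqrt k\,(u_a+e_b)$ with $a,b$ independent and uniform, and let $a$ be the label. The conditions hold with $\sigma=1$, $\eta^*=\sqrt n/4$ and $\Delta=\sqrt{2k}$. An orthogonal map exchanges $a$ and $b$. Except with probability $k!\,2^mk^{-m/3}$, no labelling has accuracy $2/3$ for both. So an orthogonally invariant algorithm reaches accuracy $2/3$ with probability at most $0.51$.

Discarding $k$ coordinates defeats this example. Theorem 1 has to handle algorithms that use the coordinates, as the algorithm of [7] does.

## 3 Reduction

**Parameters.** Write $k=2^\kappa$ and $K=k-1$. Put $\varepsilon_0=\min\{e^{-4k}/10,\ \gamma^2/(16k)\}$. Choose an integer $\rho$ so that $\varepsilon=(3/4)^\rho$ satisfies $k\kappa\varepsilon\le\varepsilon_0/2$. Then choose $\delta$ with $k\kappa\rho\delta\le\varepsilon_0$. These are all constants, and $o(1)$ refers to $L\to\infty$.

Let $\ell=\lceil L^{1/3}\rceil$, $d=\ell^2$ and $d'=2\ell^2$. Let $\mathbb F$ be the field of characteristic two whose size $q$ lies in $[\ell^2,2\ell^2)$. Put $\chi(t)=(-1)^{\mathrm{Tr}\,t}$. For $Y,z\in\mathbb F^{d\times d'}$, let $\chi_Y(z)=\chi(\langle Y,z\rangle)$, with the entrywise inner product.

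Let $\Omega_R=\mathbb F^{d\times R}\times\mathbb F^{d'\times R}$. An element $(a,b)$ is a list of $R$ column pairs $(a_j,b_j)$. Its *product* is $ab^T=\sum_ja_jb_j^T$. Let $\nu_R$ be the law of the product of a uniform element.

**Constraints.** Extend the code to length $\ell^3$ by coordinates that are forced to be zero, and take $H$ to be $\ell^3\times\ell^3$. Identify vectors of length $\ell^3$ with $\ell^2\times\ell$ matrices. If $U$ has columns $U_1,\dots,U_\ell$, its syndrome is $\sum_jH_jU_j$, where the $H_j$ are the column blocks of $H$. Fix distinct $\alpha_1,\dots,\alpha_\ell\in\mathbb F$. Let $H(\alpha)$ and $U(\alpha)$ be the polynomials of degree less than $\ell$ with values $H_j$ and $U_j$ at $\alpha_j$.

Read a matrix $Y\in\mathbb F^{d\times d'}$ as a row of $\ell^2\times\ell$ blocks $[U\,|\,Q_0|\cdots|\,Q_{2\ell-2}]$, and put $Q(\alpha)=\sum_jQ_j\alpha^j$. The *hidden matrix* $Y^*$ has $U=u$ and $Q(\alpha)=H(\alpha)U(\alpha)$.

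To draw a *constraint*, choose $p\in\mathbb F^{\ell^2}$, $p'\in\mathbb F^\ell$, scalars $\alpha,\lambda,\lambda',\lambda_1,\dots,\lambda_\rho$, and positions $j_1,\dots,j_\rho$ among the original $L$. All choices are uniform and independent. Define the matrix $c$ by
$$\langle Y,c\rangle=\lambda\,p^T\big(Q(\alpha)-H(\alpha)U(\alpha)\big)p'+\lambda'\,p^T\Big(\sum_jQ(\alpha_j)\Big)p'+\sum_{l\le\rho}\lambda_lU[j_l]. \tag{1}$$
It comes with the sign $\hat c=\chi(\sum_l\lambda_lw[j_l])$, which is our guess for $\chi_{Y^*}(c)$.

**Sampling.** The blocks are indexed by $I=\mathbb F_2^\kappa\setminus\{0\}$. For $e,r\in\mathbb F_2^\kappa$, put $E_e=\{i\in I:e\cdot i=1\}$ and $h_r(i)=(-1)^{r\cdot i}$. The sampler keeps a matrix $Z_i$ and a sign $s_i$ for each block. To *add $z$ on a set* means to add $z$ to $Z_i$ for each $i$ in the set. A *zero-sum triple* is a uniformly random triple of vectors with sum zero.

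Fix distinct nonzero $t_1,t_2,t_3\in\mathbb F$. Let $\beta_1,\beta_2,\beta_3$ be the nonzero scalars with $\sum_j\beta_jP(t_j)=P(0)$ for all polynomials $P$ of degree at most 2.

**Algorithm 1: Share$(y,R)$**, for a matrix $y$ of rank at most $R$.

1. Draw a constraint $(c,\hat c)$. Write $y+c$ as the product of some $(a^0,b^0)\in\Omega_{R+\rho+3}$. Draw a uniform $(a^1,b^1)\in\Omega_{R+\rho+3}$.
2. Draw uniform $x,x'\in\mathbb F^{d'}$ and $p''\in\mathbb F^d$. Draw zero-sum triples $(p_j)$ and $(p_j')$ in $\mathbb F^d$, and $(x_j'')$ in $\mathbb F^{d'}$.
3. For $j=1,2,3$, let $\omega^j\in\Omega_{R+\rho+6}$ consist of the column pairs $(p_j,x)$, $(p_j',x')$, $(p'',x_j'')$, followed by those of $(\beta_j(a^0+t_ja^1),\ b^0+t_jb^1)$. Let $z_j$ be its product.
4. Return $z_1,z_2,z_3,c,\hat c$.

Each $\omega^j$ is uniform. Interpolation gives $z_1+z_2+z_3=y+c$.

**Algorithm 2: Insert$(y,R;e_1,\dots,e_j)$.**

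1. If $j=1$, add $y$ on $E_{e_1}$ and stop.
2. Run **Share**$(y,R)$, and then **Insert**$(z_1,R+\rho+6;e_1,\dots,e_{j-1})$.
3. Add $z_2$ on $E_{e_j}$.
4. Add $c$ on $D_j=E_{e_1}\cap\dots\cap E_{e_j}$, and multiply $s_i$ by $\hat c$ for each $i\in D_j$.

**Algorithm 3: Sample.**

1. Set every $Z_i=0$. Set $s_i=h_{r_0}(i)$ for a uniform $r_0\in\mathbb F_2^\kappa$.
2. For each $i\in I$, take a fixed basis $e_1,\dots,e_\kappa$ with all $e_l\cdot i=1$, so that $D_\kappa=\{i\}$. Draw $y_i\sim\nu_1$ and run **Insert**$(y_i,1;e_1,\dots,e_\kappa)$.
3. For each $e\ne0$, draw $y_e'\sim\nu_1$ and add it on $E_e$.
4. Now $Z_i\sim\nu_{R_i}$ for a constant $R_i$ (Corollary 6). Let $\Omega=\Omega_{\max R_i}$. Independently for each $i$, choose $\omega_i$ uniformly among the elements of $\Omega$ whose first $R_i$ column pairs have product $Z_i$.
5. Output the vector $X\in\{0,1\}^{I\times\Omega\times\{\pm1\}}$ with 1s at the positions $W_i=(i,\omega_i,s_i)$.

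Thus $n=2K|\Omega|=2^{\Theta(L^{2/3}\log L)}$. Step 4 takes expected time $poly(n)$ by rejection sampling.

## 4 Proofs for the Reduction

We first show that the matrices $Z_i$ look independent. We then identify the components and verify the conditions of the model. Finally, we recover $u$ from a clustering. Theorem 8 and Lemma 9, which we use here, are proved in Section 5.

**Lemma 4.** *A constraint has rank at most $\rho+3$, and $\Pr(\hat c\ne\chi_{Y^*}(c))\le\rho\delta$. For large $L$, every $Y\ne0$ satisfies $|\mathbf E\chi_Y(c)|\le\varepsilon$.*

*Proof.* See the appendix. □

Call two random tuples of matrices *$\theta$-close* if every product test $\prod_ig_i(Z_i)$, with all $|g_i|\le1$, has expectations within $\theta$ under the two. Closeness is preserved by taking mixtures and by adding an independent tuple.

Call a tuple *standard* if it is a sum of independent terms $z\mathbf 1_D$, where each $D\subseteq I$ is fixed and each $z$ has a law $\nu_R$.

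**Lemma 5.** *The tuple added by **Insert**$(y,R;e_1,\dots,e_j)$ is $((j-1)\varepsilon+o(1))$-close to $y\mathbf 1_{D_j}+J$, where $J$ is a standard tuple whose law does not depend on $y$. Each single entry has exactly the same law in the two tuples.*

*Proof.* For $j=1$, take $J=0$. For $j>1$, condition on the output of **Share**. By induction, replace the recursive call by $z_1\mathbf 1_{D_{j-1}}+J'$, where $J'$ is independent of that output. Since $z_1+z_2+c=z_3+y$, the tuple becomes
$$J'+z_1\mathbf 1_{D_{j-1}\setminus E_{e_j}}+z_2\mathbf 1_{E_{e_j}\setminus D_{j-1}}+(z_3+y)\mathbf 1_{D_j}.$$
The three sets are disjoint. So, for fixed $J'$, a product test has the form $g_1(z_1)g_2(z_2)g_3(z_3)$. By Theorem 8, making the three shares independent changes its expectation by at most $\varepsilon+o(1)$. It does not change the law of any single entry. The resulting tuple has the required form. □

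**Corollary 6.** *After step 2 of **Sample**, and again after step 3, each $Z_i$ has a law $\nu_R$ with $R$ constant. Each $\omega_i$ is uniform on $\Omega$. For large $L$ and all $|g_i|\le1$,*
$$\Big|\mathbf E\prod_ig_i(\omega_i)-\prod_i\mathbf E\,g_i(\omega_i)\Big|\le\varepsilon_0. \tag{2}$$

*Proof.* The marginal laws follow from Lemma 5, since $\nu_R*\nu_{R'}=\nu_{R+R'}$. By averaging over step 4, it suffices to prove (2) for functions of the $Z_i$.

By Lemma 5, $(Z_i)$ is $(K\kappa\varepsilon+o(1))$-close to $(y_i+J_i)$, where $J$ is standard and independent of the $y_i$. Given $J$, the entries $y_i+J_i$ are independent. By Lemma 9, $\mathbf E[g_i(y_i+J_i)\mid J]$ is within $q^{-1/2}$ of $\mathbf Eg_i$ in $L_2$. The total error is at most $\varepsilon_0/2+o(1)$. □

**The components.** Let $f_i(\omega)$ be the value of $\chi_{Y^*}$ on the product of the first $R_i$ column pairs of $\omega$. Consider the sign vector
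$$(s_if_i(\omega_i))_{i\in I}=(s_i\chi_{Y^*}(Z_i))_{i\in I}.$$
The right side starts as $h_{r_0}$. Adding a matrix on $E_e$ multiplies it by $h_0$ or by $h_e$. Step 4 of **Insert** leaves it unchanged when the guess $\hat c$ is right.

Fix representatives for the cosets of the group $\{h_r\}$ in $\{\pm1\}^I$, with $\mathbf 1$ representing the group itself. Write the final sign vector as $h_r\zeta$, where $\zeta$ is a representative. We define the label of the sample to be $r$. It is a function of $X$, so the components have disjoint supports.

The vector $\zeta$ depends only on which guesses were wrong. By Lemma 4,
$$\Pr(\zeta\ne\mathbf 1)\le K\kappa\rho\delta\le\varepsilon_0. \tag{3}$$
Since $r_0$ is uniform, $r$ is uniform and independent of all the choices made in steps 2–4. Hence $P_r$ is obtained by making those choices and setting $s_i=h_r(i)\zeta_if_i(\omega_i)$.

**Lemma 7.** *The mixture satisfies part (a) of Theorem 1 with $\sigma^2=8/|\Omega|$.*

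*Proof.* Fix $r$ and a unit vector $v$. Put $v_i^\pm(\omega)=v(i,\omega,\pm h_r(i)f_i(\omega))$. Then $v\cdot X=\sum_iV_i$, where $V_i=v_i^{\zeta_i}(\omega_i)$.

*Variance.* Let $N_i^2=\mathbf E(v_i^+)^2+\mathbf E(v_i^-)^2$. Then $\sum_iN_i^2=1/|\Omega|$ and $\mathbf{Var}\,V_i\le N_i^2$.

For $i\ne j$, choose $e,e'$ with $e\cdot i=e'\cdot j=1$ and $e\cdot j=e'\cdot i=0$. Condition on all choices in steps 2 and 3 except $y_e'$ and $y_{e'}'$. This fixes $\zeta$ and makes $V_i$ and $V_j$ independent.

We have $Z_i-y_e'\sim\nu_{R_i-1}$. Apply Lemma 9 to the averages of $v_i^+$ and $v_i^-$ over step 4. It shows that the conditional mean of $V_i$ is within $N_i/\sqrt q$, in $L_2$, of $\mathbf E_\omega v_i^{\zeta_i}(\omega)$. By (3), the latter is within $\sqrt{2\varepsilon_0}N_i$ of a constant. The same holds for $j$. Therefore $|\mathbf{Cov}(V_i,V_j)|\le(4\varepsilon_0+2/q)N_iN_j$, and
$$\mathbf{Var}(v\cdot X)\le\frac{1+K(4\varepsilon_0+2/q)}{|\Omega|}\le\sigma^2 .$$

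*Concentration.* Suppose $\|v\|_\infty\le B:=4/\sqrt n$, and note that $KB^2=\sigma^2$. The deviation $|v\cdot(X-\mu_r)|$ never exceeds $2KB=2\sigma\sqrt K$.

Let $S=\sum_i(V_i-\mathbf Ev_i^+)$ and $|\lambda|\le2/B$. The functions $\exp(\lambda(v_i^\pm-\mathbf Ev_i^+))$ are at most $e^4$. By (2), (3) and Hoeffding's lemma,
$$\mathbf Ee^{\lambda S}\le e^{\lambda^2\sigma^2/2}+2\varepsilon_0e^{4K}\le1.2\,e^{\lambda^2\sigma^2/2}.$$
Also $|\lambda\mathbf ES|\le4K\varepsilon_0$, so $\mathbf Ee^{\lambda(S-\mathbf ES)}\le1.5\,e^{\lambda^2\sigma^2/2}$. For $t\le2\sqrt K$ we may take $\lambda=\pm t/\sigma$, which gives the tail bound $3e^{-t^2/2}$. For larger $t$ the tail is zero.

*Separation.* Let $r'\ne r$. The vectors $h_r$ and $h_{r'}$ differ in $k/2$ blocks. Define $v'(i,\omega,s)=s\,h_r(i)f_i(\omega)$ on those blocks, and $v'=0$ elsewhere. Then $\|v'\|_2^2=k|\Omega|$, and (3) gives $v'\cdot(\mu_r-\mu_{r'})\ge(1-2\varepsilon_0)k$. So
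$$\|\mu_r-\mu_{r'}\|_2\ge(1-2\varepsilon_0)\sqrt{k/|\Omega|}\ge\sigma\sqrt k/3 .$$
All entries of the centers lie in $[0,1/|\Omega|]$. The balance of the difference is therefore at least $(1-2\varepsilon_0)\sqrt{k|\Omega|}\ge0.7\sqrt n$. □

*Proof of Theorem 1.* Part (a) is Lemma 7. By (2) and (3), the error in part (b) is at most $(2k+1)\varepsilon_0\le\gamma$. It remains to recover $u$.

Draw $m$ samples $(\omega_{l,i},s_{l,i})_{i\in I}$, for $l\le m$, and let $\hat r_l$ be the labels that the algorithm returns. We try all $k!$ permutations, so we may assume that the labels are optimally permuted. Define
$$G_i(\omega)=\frac{|\Omega|}m\sum_{l:\ \omega_{l,i}=\omega}h_{\hat r_l}(i)\,s_{l,i}.$$
Let $M_i$ be the same expression with every summand replaced by 1. Then $|G_i|\le M_i$, and the expected value of $\mathbf E_\omega M_i^2$ is at most $1+|\Omega|/m\le2$. By Markov's inequality and (3), the following hold together with probability at least $\gamma/2$:

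- the accuracy is at least $1/k+\gamma$;
- at most $\gamma m/4$ samples have $\zeta\ne\mathbf 1$;
- $\sum_i\mathbf E_\omega M_i^2\le8K/\gamma$.

The sum $\sum_ih_{\hat r}(i)h_r(i)$ equals $k-1$ if $\hat r=r$, and $-1$ otherwise. Hence $\sum_i\mathbf E_\omega[G_if_i]\ge k\gamma-K\gamma/2$, and some $i$ has $\mathbf E_\omega[G_if_i]\ge\gamma/2$. We try every $i$.

Truncating $G_i$ at $\pm32K/\gamma^2$ loses at most $\gamma/4$ of this correlation. After rescaling, we have a function $G$ with $|G|\le1$ and $\mathbf E[Gf_i]\ge\theta$, for a constant $\theta>0$.

Let $\pi_G$ be the spectral measure of $G$, defined in Section 5. For fixed $b$, the function $f_i(\cdot,b)$ is a character whose frequency has first column $Y^*b_1$. By Cauchy–Schwarz, $\pi_G\{\varphi_1=Y^*b_1\}\ge\theta^2$.

For each row index $j$, list the vectors $y\in\mathbb F^{d'}$ with $\pi_G\{\varphi_1(j)=y\cdot b_1\}\ge\theta^2$. For distinct $y$, these events overlap in measure at most $1/q$. By Fact 12, the list has at most $2/\theta^2$ members, and it contains row $j$ of $Y^*$.

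The lists can be computed in time $poly(n)$. They leave at most $(2/\theta^2)^d\le n$ candidates for $Y^*$. We test whether the first block of each is a binary codeword within $\delta L$ of $w$. Only $u$ passes, since $\delta<1/8$. Repeating $O(1/\gamma)$ times completes the proof. □

*Proof of Corollary 2.* Such an algorithm would solve $\mathrm{Decode}(\delta)$ in time $2^{O(L^\vartheta)}$, by Theorem 1.

For $\eta^*=n^c$, append zero coordinates to reach dimension $n'=\lceil(\sqrt n/4)^{1/c}\rceil$. The concentration proof used only $\|v\|_\infty\le4/\sqrt n$, so it still applies. The differences of centers have balance at least $0.7\sqrt n\ge2n'^c$. Finally, $\log n'=O(\log n)$. □

## 5 An Independence Result

The shares satisfy $z_1+z_2+z_3=y+c$, so they are far from independent. We show that a product test can detect this relation only through the Fourier coefficients of $c$.

**Theorem 8.** *Fix the rank parameters of **Share**, and suppose that $|\mathbf E\chi_Y(c)|\le\varepsilon$ for all $Y\ne0$. Then, for all $|g_j|\le1$,*
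$$\Big|\mathbf E\prod_{j=1}^3g_j(z_j)-\prod_{j=1}^3\mathbf E\,g_j(z_j)\Big|\le\varepsilon+o(1).$$
*The term $o(1)$ tends to zero as $q\to\infty$, uniformly in $d$, $d'$, $y$ and the $g_j$.*

Call a function $g$ on $\Omega_R$ *invariant* if $g(aA^{-T},bA)=g(a,b)$ for all $A\in GL_R(\mathbb F)$. Every function of the product $ab^T$ is invariant.

For any $g$ with $|g|\le1$, and $\Phi=(\varphi_1,\dots,\varphi_R)\in\mathbb F^{d\times R}$, define
$$\hat g(b,\Phi)=\mathbf E_a\,g(a,b)\chi(\langle a,\Phi\rangle),\qquad\pi_g(b,\Phi)=q^{-d'R}\,\hat g(b,\Phi)^2 .$$
We call $\pi_g$ the *spectral measure*. By Parseval's identity, its $b$-marginal is dominated by the uniform distribution. If $g$ is invariant, then $\hat g(bA,\Phi A)=\hat g(b,\Phi)$. The character $\chi_Y(ab^T)$ has frequency $\Phi=Yb$.

**Lemma 9.** *Let $g$ be invariant, and let $g'$ be its average over one column $a_i$ and one column $b_j$. Then $\|g'-\mathbf Eg\|_2^2\le\|g\|_2^2/q$.*

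*Proof.* Expand $g$ in the characters $\chi(\langle a,\Phi\rangle+\langle b,\Psi\rangle)$. The coefficients are constant on the orbits $\{(\Phi A,\Psi A^{-T})\}$. Averaging keeps the terms in which column $i$ of $\Phi$ and column $j$ of $\Psi$ vanish.

If $\Phi\ne0$ and $A$ is uniform, column $i$ of $\Phi A$ vanishes with probability at most $1/q$. The same applies to $\Psi$. So averaging keeps at most a $1/q$ fraction of each nonzero orbit. □

**Lemma 10.** *Fix $R\ge4$ and $\theta>0$, and let $q$ be large. Let $g$ be invariant with $|g|\le1$. If $\pi_g\{\varphi_1=f(b_1)\}\ge\theta$ for some function $f$, then $\pi_g\{\Phi=Yb\}\ge\theta^4/400$ for some matrix $Y$.*

*Proof.* See the appendix. □

From now on, $R$ is the number of column pairs in $\omega^j$. For invariant functions, put $\Lambda(g_1,g_2,g_3)=\mathbf E\prod_jg_j(\omega^j)$.

**Lemma 11.** *For every $\theta>0$ there is $\tau>0$ such that the following holds for large $q$. If the $g_j$ are invariant, $|g_j|\le1$ and $|\Lambda(g_1,g_2,g_3)|\ge\theta$, then for each $j$ some matrix $Y$ has $\pi_{g_j}\{\Phi=Yb\}\ge\tau$.*

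*Proof.* We treat $j=1$, since the other cases are the same. Let $\bar\omega^j$ be $\omega^j$ without its first column pair, and put
$$F_j(x,\varphi)=\mathbf E_p\,g_j\big((p,x),\bar\omega^j\big)\chi(p\cdot\varphi).$$
Averaging over the triple $(p_j)$ gives $\Lambda=\mathbf E\sum_\varphi F_1F_2F_3$. Since $\sum_\varphi F_3^2\le1$, we get $\theta^2\le\mathbf E\sum_\varphi F_1^2F_2^2$.

Fix $x$ and $\varphi$. Then $F_j^2$ is an invariant function of the uniform element $\bar\omega^j\in\Omega_{R-1}$. Let $n_j(x,\varphi)$ be its mean. We have $\|F_j^2\|_2^2\le n_j$ and $\sum_\varphi n_j\le1$.

The pairs $(p_1',x_1'')$ and $(p_2',x_2'')$ are independent of each other and of the remaining entries of $\bar\omega^1$ and $\bar\omega^2$. Average over these pairs and apply Lemma 9 to both factors. This gives
$$\mathbf E\,F_1^2F_2^2\le n_1n_2+\sqrt{n_1n_2}/q .$$
Summing over $\varphi$ and averaging over $x$ yields $\theta^2-1/q\le\mathbf E_x\max_\varphi n_1(x,\varphi)$.

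Let $f(x)$ attain the maximum. By Parseval's identity, the right side equals $\pi_{g_1}\{\varphi_1=f(b_1)\}$. Now apply Lemma 10. □

*Proof of Theorem 8.* Regard the $g_j$ as invariant functions. Fix $\theta>0$, and take $\tau$ from Lemma 11.

We first use the standard energy increment argument. For an additive group $\mathcal Y$ of matrices, let $g^{\mathcal Y}$ keep the Fourier terms of $g$ with $\Phi\in\mathcal Yb$. For each $b$, this operation averages over the cosets of a subgroup. So $g^{\mathcal Y}$ is bounded by 1. It is also invariant and has the same mean as $g$.

Start from $\mathcal Y=\{0\}$. While the spectral measure of some $g_j-g_j^{\mathcal Y}$ gives mass at least $\tau$ to a set $\{\Phi=Yb\}$, adjoin $Y$ to $\mathcal Y$. Each step raises $\sum_j\|g_j^{\mathcal Y}\|_2^2$ by at least $\tau$. The process therefore stops with $|\mathcal Y|\le2^{3/\tau}$. Applying Lemma 11 to each $(g_j-g_j^{\mathcal Y})/2$ in turn, we get
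$$|\Lambda(g_1,g_2,g_3)-\Lambda(g_1^{\mathcal Y},g_2^{\mathcal Y},g_3^{\mathcal Y})|\le6\theta .$$

Put $S_{j,Y}(b)=\hat g_j(b,Yb)$. This is an invariant function bounded by 1. For all but an $o(1)$ fraction of $b$, the matrices $Yb$ with $Y\in\mathcal Y$ are distinct. For those $b$,
$$g_j^{\mathcal Y}(a,b)=\sum_{Y\in\mathcal Y}S_{j,Y}(b)\chi_Y(ab^T),\qquad\sum_{Y\in\mathcal Y}S_{j,Y}(b)^2\le1 .$$

Substitute these expansions into $\Lambda$, at a cost of $o(1)$. Averaging over $(p_j)$ kills the term $(Y_1,Y_2,Y_3)$ unless $Y_1x=Y_2x=Y_3x$. So each term with unequal $Y_j$ is at most $1/q$ in absolute value. The term $(Y,Y,Y)$ equals
$$\mathbf E\Big[\chi_Y(y+c)\prod_jS_{j,Y}(\omega^j)\Big].$$

In this term, average over the triple $(x_j'')$ with everything else fixed. The product becomes $\sum_\psi\prod_j\tilde S_j(\psi)$, where $\tilde S_j$ is the Fourier transform of $S_{j,Y}$ in the column $x_j''$.

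By invariance, $S_{j,Y}$ does not change when that column is multiplied by a nonzero scalar. Hence $|\tilde S_1(\psi)|\le(q-1)^{-1/2}$ for $\psi\ne0$. By Cauchy–Schwarz, the nonzero $\psi$ contribute $o(1)$ in total. By Lemma 9, $\tilde S_j(0)$ is within $q^{-1/2}$, in $L_2$, of the constant $\bar S_{j,Y}=\mathbf ES_{j,Y}$. Therefore
$$\Lambda(g_1^{\mathcal Y},g_2^{\mathcal Y},g_3^{\mathcal Y})=\sum_{Y\in\mathcal Y}\bar S_{1,Y}\bar S_{2,Y}\bar S_{3,Y}\;\mathbf E\chi_Y(y+c)+o(1).$$

The term $Y=0$ is $\prod_j\mathbf Eg_j$. Since $\sum_Y\bar S_{j,Y}^2\le1+o(1)$, the other terms total at most $\varepsilon+o(1)$ in absolute value. As $\theta$ was arbitrary, the theorem follows. □

## 6 Conclusion

Concentration in balanced directions identifies the clusters at separation $O(\sigma\sqrt{\log k})$. Under the decoding hypothesis, and for fixed $k$, it improves the separation needed by efficient algorithms by at most a constant factor over bounded variance alone.

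We leave two questions open. The first is whether the bound persists when $k\gg\log m$, where it would also constrain the separation for exact classification in [7]. Our reduction needs a noise rate exponentially small in $k$. The second is whether the Exponential Time Hypothesis suffices. By Theorem 1, it would if satisfiability with $N$ variables and $O(N)$ clauses reduced to $\mathrm{Decode}(\delta)$ with length $N^{1.49}$, for every $\delta$.

## Appendix

### Two Facts

**Fact 12.** *In a space of total measure at most 1, a family of sets of measure at least $\theta$, whose pairwise intersections have measure at most $\theta^2/5$, has at most $2/\theta$ members.*

Otherwise, by inclusion–exclusion, some $\lfloor2/\theta\rfloor+1$ members would have a union of measure greater than 1.

**Fact 13** (linearity testing [5]). *If a map $f$ between finite abelian groups satisfies $f(x+x')=f(x)+f(x')$ for all but a $\theta$ fraction of pairs, then it agrees with a homomorphism on all but an $O(\theta)$ fraction of points. The implied constant is absolute.*

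### Proof of Proposition 3

Let $p=1/(400k^2)$, and choose $t=O(\sqrt{\log k})$ with $3e^{-t^2/2}=p$. Slabs have VC dimension $O(n)$. So, for a suitable $m=poly(n,k)$, two things hold with high probability. Each true cluster has at least $m/(2k)$ points. For every balanced unit $v$, all but $2pm$ points of cluster $r$ project to within $t\sigma$ of $v\cdot\mu_r$.

Call a partition into $k$ parts *tight* if, for each part and each balanced unit $v$, all but $2pm$ points of the part project into an interval of length $2t\sigma$. The true partition is tight. The algorithm outputs any tight partition.

Suppose a part has more than $4pm$ points from each of two clusters $r$ and $r'$. Project along $\mu_r-\mu_{r'}$, which is balanced. The interval of the part comes within $t\sigma$ of both projected centers, so $\Delta\le4t\sigma$. This is false when $C$ is large.

On the other hand, every cluster has at least $m/(2k^2)>4pm$ points in some part. This matches clusters with parts bijectively, and at most $4pk^2m=m/100$ points are misplaced. □

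### Proof of Lemma 4

The first term of (1) is a sum of two functionals of the form $Y\mapsto a^TYb$, one from $Q$ and one from $U$. Each of the other $\rho+1$ terms is a single such functional. This gives the rank bound.

The first two terms vanish at $Y^*$, because $\sum_jH(\alpha_j)U(\alpha_j)$ is the syndrome of $u$. So the guess is right unless $u$ and $w$ differ at some $j_l$. This has probability at most $\rho\delta$.

Let $Y\ne0$. Then $\mathbf E\chi_Y(c)$ is the probability that the coefficients of $\lambda,\lambda',\lambda_1,\dots,\lambda_\rho$ in (1) all vanish. There are three cases.

- If $Q(\alpha)\ne H(\alpha)U(\alpha)$ as polynomials, the coefficient of $\lambda$ vanishes with probability at most $2\ell/q=o(1)$.
- If they are equal and $U$ has nonzero syndrome, the coefficient of $\lambda'$ vanishes with probability at most $2/q=o(1)$.
- Otherwise $U$ is a nonzero vector in the kernel of $H$ over $\mathbb F$. Expand it in a basis of $\mathbb F$ over $\mathbb F_2$. Some component is a nonzero binary codeword, so $U$ has at least $L/4$ nonzero entries. The probability is then at most $(3/4)^\rho$. □

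### Proof of Lemma 10

Write $\xi_i=(b_i,\varphi_i)$. The *score* of a tuple $(\xi_1,\dots,\xi_j)$ is the fraction of $t\in\mathbb F^j$ with $f(\sum t_ib_i)=\sum t_i\varphi_i$.

The measure $\pi_g$ is uniform on each $GL_R$-orbit. Within an orbit, $\xi_1$ is a combination of a fixed tuple with a uniform nonzero coefficient vector. Delete the orbits of score less than $\theta/2$. The remaining measure $\pi$ is invariant, and $\pi\{\varphi_1=f(b_1)\}\ge\theta/2-o(1)$.

*Almost all pairs are good.* Call $(\xi_1,\xi_2)$ *rich* if its score is at least $\theta/4$. For fixed $(b_1,b_2)$, two different choices of $(\varphi_1,\varphi_2)$ agree on at most a $1/q$ fraction of combinations. By Fact 12, at most $8/\theta$ choices are rich. Call a rich pair *good* if no other rich pair has the same $b_1$, $b_2$ and $\varphi_1$.

Within an orbit, $(\xi_1,\xi_2)$ is given by two random linearly independent coefficient vectors $t,t'\in\mathbb F^R$. Up to an error $O(1/q)$, we may take $t$ and $t'$ independent and uniform. Any two nonproportional combinations of them are then independent and uniform. So the score of the pair has mean at least $\theta/2-o(1)$ and variance $O(1/q)$. The pair is therefore rich with probability $1-o(1)$.

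A random change of basis in $GL_2$ carries rich choices bijectively to rich choices. It makes two given choices share $\varphi_1$ with probability at most $1/q$. Hence $\pi\{(\xi_1,\xi_2)\text{ is not good}\}=o(1)$.

*Correcting $f$ from a base point.* For $x\in\mathbb F^{d'}$, let $f_x(b)$ be the unique $\varphi$ for which $((x,f(x)),(b,\varphi))$ is good. Put $f_x(b)=0$ if there is none.

Let $\pi_x$ be $q^{d'}$ times the restriction of $\pi$ to $\{\xi_1=(x,f(x))\}$. It is invariant under changes of basis that fix the first column. Its marginal on $(b_2,\dots,b_R)$ has an invariant density $D\le1$ with respect to the uniform distribution.

On average over $x$, the mass of $\pi_x$ is at least $\theta/2-o(1)$, and $\pi_x\{\varphi_2\ne f_x(b_2)\}=o(1)$. So at least a $\theta/5$ fraction of the points $x$ satisfy both
$$\text{mass}(\pi_x)\ge\theta/4\qquad\text{and}\qquad\pi_x\{\varphi_2\ne f_x(b_2)\}=o(1).$$

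Fix such an $x$, and any $t\in\mathbb F$. By invariance, the second bound also holds for $\xi_3$ and for $\xi_2+t\xi_3$. Thus
$$f_x(b_2+tb_3)=f_x(b_2)+tf_x(b_3) \tag{4}$$
outside a set of $\pi_x$-measure $o(1)$. By Lemma 9, the average of $D$ over $b_4,\dots,b_R$ is at least $\theta/8$ for all but an $o(1)$ fraction of pairs $(b_2,b_3)$. So (4) holds for a $1-o(1)$ fraction of all pairs, uniformly in $t$.

Take $t=1$. By Fact 13, $f_x$ agrees with an additive map $Y_x$ on a $1-o(1)$ fraction of points. For any $t$, (4) then shows that the subgroup $\{b:Y_x(tb)=tY_x(b)\}$ contains more than half of all points, and hence all of them. So $Y_x$ is a matrix over $\mathbb F$, and $\pi_x\{\varphi_2\ne Y_xb_2\}=o(1)$.

*Many base points give the same matrix.* Under $\pi_x$, within an orbit, the coefficient vector of $\xi_2$ is uniform outside a line. Hence $\pi_x\{\varphi_2=f(b_2)\}\ge\theta^2/8-o(1)$. Since $D\le1$, the matrix $Y_x$ agrees with $f$ on at least a $\theta^2/9$ fraction of points.

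By Fact 12, there are at most $18/\theta^2$ such matrices. One of them, $Y$, equals $Y_x$ for at least a $\theta^3/90$ fraction of $x$. Therefore $\pi\{\varphi_2=Yb_2\}\ge\theta^4/360-o(1)$.

In an orbit with $\Phi\ne Yb$, at most a $1/q$ fraction of tuples have $\varphi_2=Yb_2$. It follows that $\pi_g\{\Phi=Yb\}\ge\theta^4/400$ for large $q$. □
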